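\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\boldsymbol 1}
\newcommand{\Err}{\operatorname{Err}}
\renewcommand{\d}{\mathrm d}
\numberwithin{equation}{section}

\title{Markov approximation of dissipative Hawkes jump-diffusions, uniformly in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khabou and Talbi approximate a Hawkes jump-diffusion on $[0,T]$ by a Markov jump-diffusion, with an error bound that grows exponentially in $T$. For scalar dynamics, we show that the approximation can be chosen independently of the horizon. We assume a dissipative and elliptic diffusion, a baseline intensity bounded away from zero, marks with an exponential moment, and a subcritical kernel which is $o(t^{-3/2})$. Under a suitable coupling, the error on every unit time window is then at most a constant times the $\mathbb L^1$ error on the kernel. The exponent $3/2$ cannot be lowered: we construct a model with time-dependent coefficients and a kernel bounded by $t^{-3/2+o(1)}$ for which subcritical sums of exponentials give no uniform approximation.
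\end{abstract}

\section{Introduction and preliminary results}\label{sec:intro}
\subsection{Introduction}

Neuronal spikes, market orders and insurance claims tend to arrive in clusters. The processes of Hawkes \cite{H}, and their nonlinear versions due to Br\'emaud and Massouli\'e \cite{BM}, describe this by letting every event modify the future jump rate through a kernel $\phi$. When the events also move a diffusion $X$, which in turn acts on their intensity $\lambda$, one obtains a Hawkes jump-diffusion. Informally,
\[
\begin{cases}
\d X_t=\mu(X_t)\d t+\sigma(X_t)\d W_t+\gamma(X_{t-})\d N_t,\\
\lambda_t=\lambda_\infty(X_{t-})+\psi\big(\int_0^{t-}\phi(t-s)\nu(X_{s-})\d N_s\big).
\end{cases}
\]

If $\phi$ is a sum of $n$ exponentials, then $n$ auxiliary processes make this system Markov. Khabou and Talbi \cite[Theorem 3.1]{KT} proved that such systems approximate general ones on any bounded interval, following an observation of Duarte, L\"ocherbach and Ost \cite{DLO} on Erlang kernels. Their theorem rests on the estimate
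\begin{equation}\label{eq:KT}
\E\Big[\sup_{t\le T}|X_t-\tilde X_t|\Big]\le C_1e^{C_2T}\|\phi-\tilde\phi\|_1 .
\end{equation}
Bielecki, Mastrolia and Yan \cite{BMY} extended the approximation to multivariate systems with controlled kernels, again on a finite horizon.

To use \eqref{eq:KT}, one must fit the kernel to an accuracy which is exponentially small in $T$. The estimate therefore gives no information on the long-run behaviour of a fixed approximation. A bound free of $T$ is given in \cite[Proposition 2.1]{KT}, but only for an intensity that does not depend on $X$. Once it does, subcriticality of the kernel no longer makes the dynamics a contraction. For Brownian Volterra equations, Hamaguchi \cite{Ha} obtains weak convergence of the stationary laws of exponential approximations.

The closest long-time results concern discrete chains with infinite memory. Under summability conditions on the memory, Bressaud, Fern\'andez and Galves \cite{BFG} bound the error of Markov approximations in Ornstein's $\bar d$ distance, and Truquet \cite{T} proves a Lipschitz perturbation bound. Johansson, \"Oberg and Pollicott \cite{JOP} obtain $\bar d$-continuity, without a linear rate, for finite alphabets and variations of order $o(n^{-1/2})$. Long memory can also destroy uniqueness of the stationary law, see Bramson and Kalikow \cite{BK} and Berger, Hoffman and Sidoravicius \cite{BHS}.

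Here we remove the horizon from the theorem of Khabou and Talbi, in the scalar setting in which they state it. Suppose that the diffusion is dissipative and elliptic, that $\lambda_\infty$ is bounded away from zero, that the marks have an exponential moment, and that $\phi$ is subcritical and $o(t^{-3/2})$. For every $\tilde\phi$ close to $\phi$ in $\mathbb L^1$, we construct a coupling such that
\[
\sup_{t\ge0}\Big(\PP\big[X\not\equiv\tilde X\text{ on }[t,t+1]\big]+\E\Big[\sup_{[t,t+1]}|X-\tilde X|\Big]\Big)\le C\|\phi-\tilde\phi\|_1 .
\]
The intensity may be unbounded, the bounded functions $\gamma,\nu,\lambda_\infty$ need only be measurable, and $\int t|\phi(t)|\d t$ may be infinite. The linear rate is optimal. So is the exponent $3/2$, by an example with time-dependent coefficients. On a fixed horizon none of the extra conditions is needed, and the stability and structural assumptions of \cite{KT} can be dropped as well.

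The proof conditions on a dominating linear Hawkes process, which reduces the jump mechanism to a sequence of binary decisions at known times. To bring two separated paths together, we adapt the coupling of \cite{JOP}, with its geometric blocks and Hellinger estimates. The linear rate comes from a further step in the spirit of Dobrushin's comparison argument. Since the memory is additive, a disagreement on a block of length $R$ has a total influence on distant blocks of order $\sup_{t\ge R/2}t^{3/2}|\phi(t)|$, and this is small for large $R$.

The rest of this section fixes the model. Section \ref{sec:cont} states the continuity estimates, Section \ref{sec:main} gives the approximation theorem and its sharpness, and Section \ref{sec:control} draws a consequence for feedback control. The main proofs are in Section \ref{sec:proofs}, and the auxiliary ones in Appendices \ref{sec:lemmata} and \ref{sec:other}.

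\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|_1$ for the norm of $\mathbb L^1(\R_+)$ and $\mathcal W_1$ for the Wasserstein distance between the laws of two real random variables. For probability measures $P$ and $P'$, $|P-P'|$ is the variation measure and $d_{TV}(P,P')$ is half of its mass. A maximal coupling $(Z,Z')$ of $P$ and $P'$ satisfies, for every measurable $F\ge0$,
\begin{equation}\label{eq:max}
\E\big[(F(Z)+F(Z'))\1_{Z\ne Z'}\big]=\int F\,\d|P-P'| .
\end{equation}

\subsection{Preliminary results}

Let $m$ be a probability measure on $\R$ and $Y$ a random variable with law $m$. Let $W$ be a Brownian motion and $\Pi$ an independent Poisson measure on $\R_+\times\R_+\times\R$ with intensity $\d t\,\d\theta\,m(\d y)$. All coefficients and kernels are deterministic Borel functions. As in \cite{KT}, we study
\begin{equation}\label{eq:SDE}
\begin{cases}
X_t=x_0+\int_0^t\mu(s,X_s)\d s+\int_0^t\sigma(s,X_s)\d W_s+\int_0^t\int_\R y\gamma(s,X_{s-})N(\d s,\d y),\\[2pt]
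\lambda_t=\lambda_\infty(t,X_{t-})+\psi\Big(\int_0^{t-}\int_\R\phi(t-s)b(y)\nu(s,X_{s-})N(\d s,\d y)\Big),
\end{cases}
\end{equation}
where $N(\d s,\d y)=\int_{\R_+}\1_{\theta\le\lambda_s}\Pi(\d s,\d\theta,\d y)$.

\begin{Assumption}\label{ass:basic}
The functions $\mu,\sigma$ are Lipschitz in $x$, uniformly in $t$, and $\mu(\cdot,0),\sigma(\cdot,0)$ are locally square integrable. The functions $\gamma$ and $\lambda_\infty\ge0$ are bounded, $|\nu|\le1$, the jump rate $\psi:\R\to\R_+$ is $L$-Lipschitz, and $\E|Y|+\E|b(Y)|<\infty$.
\end{Assumption}

The next two assumptions are used only for statements that are uniform in time.

\begin{Assumption}\label{ass:diss}
There are $K\ge1$ and $\kappa>0$ such that
\[
x\mu(t,x)\le K-\kappa x^2,\qquad K^{-1}\le\sigma\le K,\qquad K^{-1}\le\lambda_\infty\le K,\qquad \E\big[e^{\kappa(|Y|+|b(Y)|)}\big]<\infty .
\]
\end{Assumption}

\begin{Assumption}\label{ass:kernel}
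The kernel $\phi$ belongs to $\mathbb L^1(\R_+)$, and:
\begin{enumerate}
\item[(a)] $\psi(z)\le\psi_0+L_0|z|$ for some $\psi_0,L_0\ge0$ with $L_0\,\E|b(Y)|\,\|\phi\|_1<1$;
\item[(b)] $\varpi(t):=\sup_{r\ge t}r^{3/2}|\phi(r)|\to0$ as $t\to\infty$.
\end{enumerate}
\end{Assumption}

We call a kernel satisfying (a) \emph{subcritical}. This condition follows from the stability assumption of \cite{KT}, and it is automatic when $\psi$ is bounded.

Given $\bar\lambda_0>0$ and a locally integrable $\bar\phi\ge0$, let $(T_i,\theta_i,Y_i)_{i\ge1}$ be the points of $\Pi$ lying below the linear intensity
\begin{equation}\label{eq:lin}
\bar\lambda_t=\bar\lambda_0+\sum_{T_i<t}\bar\phi(t-T_i)|b(Y_i)| .
\end{equation}

\begin{Proposition}\label{prop:exist}
Let Assumption \ref{ass:basic} hold. The process \eqref{eq:lin} does not explode, and the variables $\theta_i/\bar\lambda_{T_i}$ are i.i.d., uniform on $[0,1]$, and independent of $W$ and $(T_i,Y_i)_{i\ge1}$. For every locally integrable $\phi$, equation \eqref{eq:SDE} has a unique solution with finitely many jumps on bounded intervals.
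\end{Proposition}
\begin{proof}
See Appendix \ref{sec:pf-exist}.
\end{proof}

\section{Continuity with respect to the kernel}\label{sec:cont}

\subsection{Fixed horizon}

\begin{Proposition}\label{prop:finite}
Let Assumption \ref{ass:basic} hold and let $\phi^n\to\phi$ in $\mathbb L^1(0,T)$. Let $X^n$ and $X$ be the corresponding solutions of \eqref{eq:SDE}, driven by the same $(W,\Pi)$. Then
\[
\PP\big[X^n\not\equiv X\text{ on }[0,T]\big]\le C_T\|\phi^n-\phi\|_{\mathbb L^1(0,T)}\qquad\text{and}\qquad\E\Big[\sup_{t\le T}|X^n_t-X_t|\Big]\to0 .
\]
\end{Proposition}
\begin{proof}
See Appendix \ref{sec:pf-finite}.
\end{proof}

\subsection{Infinite horizon}

For two processes defined on the same probability space, set
\[
\Err(t):=\E\Big[\1_{\{X\not\equiv\tilde X\text{ on }[t,t+1]\}}\Big(1+\sup_{[t,t+1]}|X|+\sup_{[t,t+1]}|\tilde X|\Big)\Big].
\]
This quantity dominates $\PP[X\not\equiv\tilde X\text{ on }[t,t+1]]+\E[\sup_{[t,t+1]}|X-\tilde X|]$. We also allow the baseline to be perturbed, since this is needed for the sharpness result.

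\begin{Theorem}\label{thm:cont}
Let Assumptions \ref{ass:basic}, \ref{ass:diss} and \ref{ass:kernel} hold. There exist $\delta_0,C>0$ with the following property. Let $\|\tilde\phi-\phi\|_1\le\delta_0$, and let $\tilde\lambda_\infty$ take values in $[K^{-1},K]$, with $|\tilde\lambda_\infty-\lambda_\infty|(t,x)\le\zeta(t)$ for a bounded Borel function $\zeta$. Then the solutions $(X,N)$ and $(\tilde X,\tilde N)$ of \eqref{eq:SDE} with data $(\phi,\lambda_\infty)$ and $(\tilde\phi,\tilde\lambda_\infty)$ can be coupled so that
\[
\sup_{t\ge0}\Err(t)\le C\Big(\|\tilde\phi-\phi\|_1+\sup_{t\ge0}\zeta(t)\Big),\qquad
\limsup_{t\to\infty}\Err(t)\le C\Big(\|\tilde\phi-\phi\|_1+\limsup_{t\to\infty}\zeta(t)\Big).
\]
The constants depend only on $\phi,m,b,x_0$ and on the bounds and Lipschitz constants in the assumptions.
\end{Theorem}
\begin{proof}
See Section \ref{sec:pf-cont}.
\end{proof}

No decay is required of $\tilde\phi$. When $\zeta=0$, summing over windows gives
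\[
\E\Big[\sup_{t\le T}|X_t-\tilde X_t|\Big]\le C(1+T)\|\tilde\phi-\phi\|_1\qquad\text{for all }T,
\]
in place of \eqref{eq:KT}. Unlike the coupling in \eqref{eq:KT}, ours does not drive both equations by the same noise, and it need not be adapted.

\begin{Remark}
The linear rate cannot be improved. Take $\mu=-x$, $\psi(z)=z_+$, $\sigma=\gamma=\nu=\lambda_\infty=b=Y=1$ and $\phi\ge0$ with $0<\|\phi\|_1<1$. Then $\E X_t\to(1-\|\phi\|_1)^{-1}$, and replacing $\phi$ by $(1+s)\phi$ moves this limit by an amount of order $s$.
\end{Remark}

\section{The Markov approximation of Hawkes jump-diffusions}\label{sec:main}

Fix $\beta>0$. For the kernel $\tilde\phi(t)=\sum_{k=1}^n\eta_ke^{-\beta kt}$, equation \eqref{eq:SDE} becomes
\begin{equation}\label{eq:markov}
\begin{cases}
\d\tilde X_t=\mu(t,\tilde X_t)\d t+\sigma(t,\tilde X_t)\d\tilde W_t+\int_\R y\gamma(t,\tilde X_{t-})\tilde N(\d t,\d y),\\
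\d\xi^k_t=-\beta k\,\xi^k_t\d t+\int_\R b(y)\nu(t,\tilde X_{t-})\tilde N(\d t,\d y),\qquad\xi_0^k=0,\quad 1\le k\le n,
\end{cases}
\end{equation}
where $\tilde X_0=x_0$ and $\tilde N$ has intensity $\lambda_\infty(t,\tilde X_{t-})+\psi(\sum_k\eta_k\xi^k_{t-})$. The process $(\tilde X,\xi^1,\dots,\xi^n)$ is Markov. These are the approximating dynamics used in \cite{KT}.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:basic} hold, let $X$ solve \eqref{eq:SDE}, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\phi\in\mathbb L^1(0,T)$, there is a Markov process \eqref{eq:markov}, driven by $(W,\Pi)$, such that
\[
\PP\big[X\not\equiv\tilde X\text{ on }[0,T]\big]+\E\Big[\sup_{[0,T]}|X-\tilde X|\Big]\le\varepsilon .
\]
\item[(ii)] If Assumptions \ref{ass:diss} and \ref{ass:kernel} hold, there are a single Markov process \eqref{eq:markov} and a coupling of it with $X$ such that
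\[
\sup_{t\ge0}\Big(\PP\big[X\not\equiv\tilde X\text{ on }[t,t+1]\big]+\E\Big[\sup_{[t,t+1]}|X-\tilde X|\Big]\Big)\le\varepsilon .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
The span of $(e^{-\beta kt})_{k\ge1}$ is dense in $\mathbb L^1(\R_+)$, because the substitution $u=e^{-\beta t}$ reduces this to the density of polynomials in $\mathbb L^1(0,1)$. Part (i) now follows from Proposition \ref{prop:finite}. For (ii), choose $\tilde\phi$ in this span with $\|\tilde\phi-\phi\|_1\le\min(\delta_0,\varepsilon/C)$, and apply Theorem \ref{thm:cont} with $\zeta=0$.
\end{proof}

Part (ii) becomes false if $3/2$ is replaced by any smaller exponent, even if one asks only for the one-dimensional marginals.

\begin{Theorem}\label{thm:sharp}
Take $\mu=-x$, $\sigma=\sqrt2$, $\psi(z)=z_+$, $b=Y=1$ and $x_0=0$. There exist coefficients $\gamma(t)$, $\lambda_\infty(t)$, $\nu(t,x)$ satisfying Assumptions \ref{ass:basic} and \ref{ass:diss}, with $\nu$ $1$-Lipschitz in $x$, and a bounded kernel $\phi\ge0$ with
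\[
\|\phi\|_1\le\tfrac1{40},\qquad\phi(t)\le t^{-3/2}\exp\big(C(\log t)^{2/3}\big)\quad(t\ge2),
\]
such that the following holds. Let $\tilde\phi$ be any kernel with $\|\tilde\phi\|_1<1$ and $\tilde\phi(t)=o(t^{-3/2})$, for instance any subcritical sum of exponentials. Then the solutions of \eqref{eq:SDE} with kernels $\phi$ and $\tilde\phi$ satisfy
\[
\limsup_{t\to\infty}\mathcal W_1(X_t,\tilde X_t)\ge\tfrac14 .
\]
\end{Theorem}
\begin{proof}
See Section \ref{sec:pf-sharp}.
\end{proof}

\begin{Remark}
Two questions remain open. Kernels of exact order $t^{-3/2}$, such as the one in the numerical example of \cite{KT}, lie between Theorems \ref{thm:main}(ii) and \ref{thm:sharp}. We also do not know whether $3/2$ is optimal for time-homogeneous coefficients.
\end{Remark}

\section{Application to stochastic control of Hawkes jump-diffusions}\label{sec:control}

Let $\mu,\sigma,\gamma,\nu,\lambda_\infty$ also depend on an action $a$. Let $\mathcal A$ be a family of Borel state feedbacks $\alpha(t,x)$ whose closed-loop coefficients satisfy Assumptions \ref{ass:basic} and \ref{ass:diss} with common constants. If the action enters only $\gamma,\nu,\lambda_\infty$, within the stated bounds, then all Borel feedbacks are allowed. For a Borel reward with $|f(t,x,a)|\le1+|x|$ and a probability measure $\pi$ on $\R_+$, set
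\[
V_\pi(\phi):=\sup_{\alpha\in\mathcal A}\int_0^\infty\E\big[f(t,X_t,\alpha(t,X_t))\big]\pi(\d t).
\]

\begin{Corollary}
Under Assumption \ref{ass:kernel}, we have $|V_\pi(\phi)-V_\pi(\tilde\phi)|\le C\|\phi-\tilde\phi\|_1$ whenever $\|\phi-\tilde\phi\|_1\le\delta_0$, with $C$ and $\delta_0$ independent of $\pi$.
\end{Corollary}
\begin{proof}
For each $\alpha$ and $t$, the two expected rewards differ by at most $2\Err(t)$. The constants of Theorem \ref{thm:cont} do not depend on $\alpha$.
\end{proof}

The choices $\pi=T^{-1}\1_{[0,T]}\d t$ and $\pi=\rho e^{-\rho t}\d t$ give bounds which are uniform in the horizon and in the discount rate. The same proof applies to long-run average rewards. Controls that depend on the whole past are not covered.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:cont}}\label{sec:pf-cont}

Put $\delta=\|\tilde\phi-\phi\|_1$. Constants $C$ depend only on the data listed in the theorem. In particular they do not depend on the parameters $R$ and $\varrho$ introduced below, unless a subscript says so.

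\medskip
\noindent\textit{Step 1: the environment.} By Assumption \ref{ass:kernel}(a), we can fix $\delta_0>0$ and $\bar p\in(0,1)$ with $L_0\E|b(Y)|(\|\phi\|_1+\delta_0)<\bar p$. In \eqref{eq:lin}, take
\[
\bar\lambda_0=(K+\psi_0)/\bar p,\qquad\bar\phi=L_0\big(|\phi|+|\tilde\phi-\phi|\big)/\bar p .
\]
We call the times $T_i$ \emph{candidates} and $\omega=(T_i,Y_i)_{i\ge1}$ the \emph{environment}. Whichever earlier candidates have been accepted as jumps, the intensities of both systems lie in $[K^{-1},\bar p\bar\lambda_t]$. By Proposition \ref{prop:exist}, each system has the following law given $\omega$: it diffuses between candidates, and it accepts $T_i$ with probability
\begin{equation}\label{eq:p}
p_i=\lambda_{T_i}/\bar\lambda_{T_i}\in\big[(K\bar\lambda_{T_i})^{-1},\bar p\big].
\end{equation}
We give both systems the same environment, and write $\E^\omega$ for the expectation given $\omega$.

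The \emph{trajectory} on $[s,t]$ consists of $X$ on $[s,t]$ and of the decisions at the candidates in $(s,t]$. A \emph{history} at time $s$ is a trajectory on $[0,s]$. The \emph{imprint} of $T_i$ is $b(Y_i)\nu(T_i,X_{T_i-})$ if $T_i$ is accepted, and $0$ otherwise. Two trajectories which agree on $[s,t]$ have the same imprints in $(s,t]$.

Set $w(y)=1+|y|+|b(y)|$, let $M$ be the measure with mass $w(Y_i)$ at each $T_i$, and define
\[
e_t=\zeta(t)+L\sum_{T_j<t}|\tilde\phi-\phi|(t-T_j)\,|b(Y_j)|,\qquad\Gamma(I)=\sum_{T_i\in I}\frac{e_{T_i}}{\bar\lambda_{T_i}} .
\]
Along any given history, the two sets of data produce intensities that differ by at most $e_t$.

Let $R\ge4$ be a power of two. For $k\ge0$, put $I_k=(kR,(k+1)R]$, $\Gamma_k=\Gamma(I_k)$ and
\[
\Theta_k=1+\int_{(0,(k+1)R]}e^{-\kappa((k+1)R-r)}M(\d r)+\frac1R\sum_{j=0}^k\frac{M(I_j)}{(k-j+1)^{3/2}} .
\]
We have $\Theta_k=1+\int g_k\,\d M$ for deterministic functions $g_k\ge0$ with $\sum_kg_k\le C$ and $\|g_k\|_1\le C$. Let $S$ be a finite set of indices. Using $(1+x)^3\le C_ae^{ax}$ and Lemma \ref{lem:env} with $g=a\sum_{k\in S}g_k$, for a small fixed $a>0$, we obtain
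\begin{equation}\label{eq:prod}
\E\Big[\Gamma_j\prod_{k\in S}\Theta_k^3\Big]\le C^{|S|}R\Big(\delta+\sup_{I_j}\zeta\Big),\qquad j\in S .
\end{equation}

All couplings below are built in successive steps between integer times. The length of a step is determined by the two histories at its start, and during the step we use some coupling of the two conditional laws. Each coordinate therefore has the correct law, also conditionally on both histories at the start of any step. To couple maximally on a subinterval of a step, we couple the restrictions maximally and complete each trajectory from its conditional law. All spaces are standard Borel, so these choices can be made measurably in $\omega$ and in the histories.

\medskip
\noindent\textit{Step 2: bringing two histories together.} We prove the following claim.

\smallskip
\emph{For all $A\ge1$ and $\varepsilon\in(0,1)$ there is $R_*$ with the following property. Let $R\ge R_*$ and $\Theta_k\le A$. Take two histories at time $kR$ whose terminal states lie in $[-R,R]$, and continue both with the data $(\phi,\lambda_\infty)$. Then the laws of their trajectories on the second half of $I_k$ are within $\varepsilon$ in total variation.}

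\smallskip
Shift time so that $I_k=(0,R]$. Write $R=2^n$, let $M_0$ be the restriction of $M$ to $I_k$, and call the two continuations $X$ and $X'$. The mass of $M_0$ is at most $AR$. An integer $s\in[R/4,R/2)$ is \emph{regular} if
\[
M_0([s-r,s+r])\le112Ar\qquad\text{for all }r\ge1 .
\]
Choose one violating interval around each irregular integer. By Vitali's lemma, a disjoint subfamily covers them all after tripling. Its radii sum to at most $R/112$, and the triple of an interval of radius $r$ contains at most $7r$ integers. Hence at most $R/16$ integers are irregular. For regular $s$ and nonincreasing $F\ge0$, integration over level sets gives
\begin{equation}\label{eq:reg}
\int F(|u-s|)M_0(\d u)\le112A\Big(F(0)+\int_0^\infty F(r)\d r\Big).
\end{equation}

By \eqref{eq:reg} and Lemma \ref{lem:diff}(i), $\E^\omega[|X_s|+|X'_s|]\le C_A$ at regular times. Call $s$ \emph{usable} if it is regular and $|X_s|,|X'_s|\le H$. Apply Markov's inequality to the number of regular times that are not usable. For a suitable $H=H(A,\varepsilon)$ and under any coupling, it gives
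\begin{equation}\label{eq:usable}
\PP^\omega\big[\text{fewer than }R/8\text{ times are usable}\big]\le\varepsilon/3 .
\end{equation}

We run the two systems independently, in unit steps, and start an \emph{attempt} at every usable time $s$ at which no attempt is in progress. An attempt consists of stages $l=l_0,l_0+1,\dots$, where $l_0\ge3$ is fixed below. Stage $l_0$ runs over $[s,s+2^{l_0}]$ and couples the trajectories maximally on $[s+1,s+2^{l_0}]$. Stage $l>l_0$ couples them maximally on $[s+2^{l-1},(s+2^l)\wedge R]$. A stage succeeds if the coupled pieces agree. The attempt stops at the end of its first failed stage, and it is \emph{complete} if it reaches $R$ without failure. Only stages $l\le n$ can occur. A complete attempt gives agreement on $[R/2,R]$.

Consider a time $r$ in a stage $l>l_0$. Imprints can differ only at candidates $u\le s+1$. These satisfy $r-u\ge2^{l-2}+|u-s|$, and those in a block $I_j$ with $j<k$ also satisfy $r-u\ge(k-j)R/4$. By \eqref{eq:reg}, the quantity $\Delta$ of Lemma \ref{lem:comp} obeys
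\[
\Delta\le C_A\varpi(2^{l-2})2^{-l/2}+C_A\varpi(R/4)R^{-1/2}\le C_A\varpi(2^{l-2})2^{-l/2}.
\]
The stage has $M$-mass at most $112A2^l$. By Lemma \ref{lem:comp} with $F=1$, it fails with conditional probability at most $C_A\varpi(2^{l-2})$. We fix $l_0$ so that this is at most $\varepsilon'=\varepsilon/100$ for all $l>l_0$.

Stage $l_0$ contains at most $112A2^{l_0}$ candidates, and each is rejected with conditional probability at least $1-\bar p$. The law of either trajectory thus dominates a fixed multiple of the law of the jump-free diffusion. By Lemma \ref{lem:diff}(ii), this stage succeeds with conditional probability at least some $c=c(A,H,l_0)>0$.

An attempt which enters stage $l>l_0$ is complete with conditional probability at least $(3/4)^{n-l+1}$, and at most one attempt is complete. The expected number of attempts entering stage $l$ is therefore at most $(4/3)^{n-l+1}$. In the same way, the expected total number of attempts is at most $c^{-1}(4/3)^n$. The expected total duration of failed attempts is then at most
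\[
c^{-1}(4/3)^n2^{l_0}+\sum_{l=l_0+1}^n\varepsilon'(4/3)^{n-l+1}2^l\le o(R)+4\varepsilon'R .
\]
If no attempt is complete, every usable time lies in the half-open time span of a failed attempt. The total duration is then at least the number of usable times. By \eqref{eq:usable} and Markov's inequality, no attempt is complete with probability at most $\varepsilon/3+32\varepsilon'+o(1)$. This is below $\varepsilon$ for large $R$, which proves the claim.

\medskip
\noindent\textit{Step 3: the coupling.} Let $\varrho\in(0,1)$. Choose $R$ so large that Step 2 applies with $A=1/\varrho$ and $\varepsilon=\varrho^2$, and that
\[
\varpi(R/2)\le\varrho^2,\qquad R^{-1}+e^{-\kappa R}\le\varrho .
\]
We construct $X$ and $\tilde X$ block by block. Let $D_k$ be the indicator that their trajectories differ on $[kR,(k+1)R]$, and $D'_k$ the indicator that they differ on its second half. Put $D'_{-1}=0$. If $D'_{k-1}=0$, we couple maximally on the whole of block $k$. If $D'_{k-1}=1$, we couple maximally on its second half.

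For $k\ge-1$, let $\mathcal G_k$ be generated by the two histories at time $(k+1)R$, and put $V_k=2+|X_{(k+1)R}|+|\tilde X_{(k+1)R}|$. By Lemma \ref{lem:diff}(i), the functional $F=1+|X_{(k+1)R}|$ has conditional $\mathbb L^2$ norm at most
\[
B_k:=C\big(\Theta_k+e^{-\kappa R}V_{k-1}\big),
\]
starting from either history and whatever the acceptance probabilities. The same lemma gives
\begin{equation}\label{eq:B}
\E^\omega[B_k\mid\mathcal G_j]\le C\Theta_kV_j,\qquad-1\le j<k .
\end{equation}

Suppose first that $D'_{k-1}=0$. The two states at time $kR$ are then equal. A candidate in $I_j$ at which the imprints differ forces $D_j=1$, and lies at distance at least $(k-j)R/2$ from $I_k$. Since $M(I_j)\le R\Theta_j$, we have
\[
\Delta\le C\varpi(R/2)R^{-1/2}\sum_{j<k}(k-j)^{-3/2}\Theta_jD_j .
\]
Combining \eqref{eq:max}, Lemma \ref{lem:comp} and $M(I_k)^{1/2}\le R^{1/2}\Theta_k$, we get
\begin{equation}\label{eq:case0}
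\E^\omega[D_kV_k\mid\mathcal G_{k-1}]\le CB_k\Big(\Gamma_k+\varrho^2\Theta_k\sum_{j<k}(k-j)^{-3/2}\Theta_jD_j\Big).
\end{equation}

Suppose now that $D'_{k-1}=1$. On the second half of the block, let $P$ and $P'$ be the laws obtained from the two histories with data $(\phi,\lambda_\infty)$. Let $\tilde P$ be the law obtained from the second history with data $(\tilde\phi,\tilde\lambda_\infty)$. Lemma \ref{lem:comp} gives $\int F\,\d|P'-\tilde P|\le2B_k\Gamma_k$. The Cauchy--Schwarz inequality and Step 2 give
\[
\int F\,\d|P-P'|\le2B_k\,d_{TV}(P,P')^{1/2}\le2B_k\big(\varrho+\1_{\Theta_k>1/\varrho}+\1_{V_{k-1}>R}\big).
\]
Moreover $\1_{\Theta_k>1/\varrho}\le\varrho\Theta_k$ and $B_k\1_{V_{k-1}>R}\le C(R^{-1}+e^{-\kappa R})\Theta_kV_{k-1}$. Hence, in this case,
\begin{equation}\label{eq:case1}
\E^\omega[D'_kV_k\mid\mathcal G_{k-1}]\le2B_k\Gamma_k+C\varrho\Theta_k^2V_{k-1},\qquad\E^\omega[D_kV_k\mid\mathcal G_{k-1}]\le2B_k .
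\end{equation}

\medskip
\noindent\textit{Step 4: summation.} Put $d_k=\E^\omega[D_kV_k]$, $d'_k=\E^\omega[D'_kV_k]$ and
\[
f_k=\Theta_k\Gamma_k+\varrho^2\Theta_k^2\sum_{j<k}(k-j)^{-3/2}\Theta_jd_j .
\]
Since $D'_k\le D_k$, inequalities \eqref{eq:B}, \eqref{eq:case0} and \eqref{eq:case1} yield
\begin{equation}\label{eq:rec}
d_k\le Cf_k+C\Theta_kd'_{k-1},\qquad d'_k\le Cf_k+C\varrho\Theta_k^2d'_{k-1}.
\end{equation}
The sequence $z_k=d'_k+\varrho d_k$ therefore satisfies $z_k\le C\hat z_k$, where
\[
\hat z_k:=\Theta_k\Gamma_k+\varrho\,\Theta_k^2\sum_{j<k}(k-j)^{-3/2}\Theta_jz_j .
\]
Iterating this inequality gives
\[
\hat z_k\le\sum_{r\ge0}(C\varrho)^r\sum_{0\le j_0<\dots<j_r=k}\Gamma_{j_0}\prod_{i=0}^r\Theta_{j_i}^3\prod_{i=1}^r(j_i-j_{i-1})^{-3/2}.
\]
We now average over $\omega$ using \eqref{eq:prod}. With $u_i=i^{-3/2}$ for $i\ge1$ and $u_0=0$, we find
\begin{equation}\label{eq:final}
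\E\hat z_k\le CR\sum_{j=0}^k\chi_{k-j}\Big(\delta+\sup_{I_j}\zeta\Big),\qquad\chi=\sum_{r\ge0}(C_*\varrho)^ru^{*r}.
\end{equation}
The constant $C_*$ depends on neither $\varrho$ nor $R$. We fix $\varrho$ with $C_*\varrho\sum_iu_i<1$. This fixes $R$ and makes $\chi$ summable.

Finally, consider $F=1+\sup_{I_k}|X|$. By Lemma \ref{lem:diff}(i), its conditional $\mathbb L^2$ norm is at most $C_RB_k$. The proof of the first inequality in \eqref{eq:rec}, with this $F$, shows that
\[
\E^\omega\Big[D_k\Big(2+\sup_{I_k}|X|+\sup_{I_k}|\tilde X|\Big)\Big]\le C_R\big(f_k+\Theta_kd'_{k-1}\big)\le C_R\hat z_k .
\]
This bounds $\Err(t)$ when $[t,t+1]$ lies in one block. Otherwise the window meets two blocks $k$ and $k+1$, and we must also bound the size of the paths on one block when they differ only on the other. Write $\mathcal S_k=\sup_{I_k}|X|+\sup_{I_k}|\tilde X|$. Lemma \ref{lem:diff}(i) gives
\[
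\E^\omega[D_k\mathcal S_{k+1}]\le C_R\Theta_{k+1}d_k\le C_{R,\varrho}\hat z_{k+1}.
\]
For the other term, use the bound behind \eqref{eq:case0} with $F=1$, together with $\E^\omega[\mathcal S_k\mid\mathcal G_j]\le C_R\Theta_kV_j$ for $j<k$ and $\Theta_k\le C_R\Theta_{k+1}$. This gives
\[
\E^\omega[(1-D_k)D_{k+1}\mathcal S_k]\le C_Rf_{k+1}\le C_R\hat z_{k+1}.
\]
Thus $\Err(t)\le C_{R,\varrho}\,\E[\hat z_k+\hat z_{k+1}]$ for $kR\le t<(k+1)R$. Both assertions of the theorem follow from \eqref{eq:final} and the summability of $\chi$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:pf-sharp}

We build stretches of coefficients on which an ever smaller change of the baseline produces a change of order one in $X$. By Theorem \ref{thm:cont}, a kernel satisfying Assumption \ref{ass:kernel} cannot reproduce this. The use of successive majority votes on separated scales is inspired by \cite{BK,BHS}.

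\medskip
\noindent\textit{Step 1: the kernel.} Let $\Lambda$ be large. For $k\ge0$, put
\[
q_k=2^{k^2},\qquad n_k=10^6\,8^kq_k^2,\qquad Q_k=\prod_{j<k}q_j,\qquad P_k=\prod_{j<k}n_j,\qquad R_k=6^kP_k\Lambda^{1/4},
\]
\[
g_k=\frac{\Lambda P_{k+1}}{16q_k},\qquad A_k=\frac{2\Lambda^{2/3}}{Q_kg_k},\qquad U_k=\sum_{j<k}6\Lambda2^jP_{j+1}A_j,\qquad\phi=\sum_{k\ge0}A_k\1_{(R_{k+1}/3,\,R_{k+1}]}.
\]
The series $\sum_k6^kq_k/Q_k$ converges. Hence $\|\phi\|_1\le C\Lambda^{-1/12}$ and $\sup_kU_k\le C\Lambda^{2/3}$, with $C$ absolute. We take $\Lambda$ so large that $\|\phi\|_1\le1/40$ and $\Lambda^{2/3}+\sup_kU_k\le\Lambda/2$.

For fixed $\Lambda$, we have $P_{k+1}^{1/2}=Q_ke^{O(k^2)}$, and so $R_{k+1}^{3/2}A_k=e^{O(k^2)}$. Since $\log(R_{k+1}/3)\ge ck^3$, the stated bound on $\phi(t)$ follows.

We shall use coefficients with $\gamma(t)\in\{0,1\}$, and with $\nu(t,x)\in[0,1]$ nondecreasing and $1$-Lipschitz in $x$. Under a common noise, $N$, $X$ and $\lambda$ are then nondecreasing in the baseline. If the baseline is at most $2\Lambda$, then $N$ is dominated by the linear Hawkes process with baseline $2\Lambda$ and kernel $\phi$. In its cluster representation \cite{HO}, the cluster size has second moment $(1-\|\phi\|_1)^{-3}\le8$, so its count in a unit interval has variance at most $16\Lambda$. Consequently, if $\E|X_0|^2\le1$,
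\begin{equation}\label{eq:mom}
\E\lambda_t\le4\Lambda,\qquad\E|X_t|\le1+4\Lambda,\qquad\E\big[N([t,t+1])^2\big]\le(6\Lambda)^2 .
\end{equation}

\medskip
\noindent\textit{Step 2: the patterns.} The $k$-th \emph{pattern} consists of $\gamma$, $\nu$ and an offset $u_k(t)\in[-U_k,0]$, all defined on $[0,R_k)$. The functions $\gamma$ and $\nu$ vanish outside $2^kP_k$ unit intervals, called slots, of which $P_k$ are designated as output slots. To \emph{run the pattern at level} $h\ge U_k-\Lambda$ means to solve \eqref{eq:SDE} with an independent $X_0\sim\mathcal N(0,1)$ and baseline $\Lambda+u_k(t)+h$. We write $\E_h$ for the expectation, and set
\[
\Sigma_k=\int_0^{R_k}\nu(t,X_{t-})\d N_t,\qquad O_k=\frac1{P_k}\int_{\text{output slots}}\nu(t,X_t)\d t\in[0,1].
\]
We construct the patterns together with nested intervals $J_k=[l_k,r_k]$ of length $2\Lambda^{2/3}/Q_k=A_kg_k$, such that
\begin{equation}\label{eq:ind}
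\E_{l_k}O_k\le\varepsilon_k,\qquad\E_{r_k}O_k\ge1-\varepsilon_k,\qquad\varepsilon_k\le1/20 .
\end{equation}
We start from $J_0=[-\Lambda^{2/3},\Lambda^{2/3}]$. For $h\in J_0$, the baseline lies in $[\Lambda/2,2\Lambda]$.

Pattern $0$ has $u_0=0$ and the single slot $[0,1]$. On it, $\gamma=1$ and $\nu(t,x)=(x-\Lambda(1-e^{-t}))_+\wedge1$. As $\phi$ vanishes on $[0,R_0]$, the process $N$ is Poisson. Thus $X_t-\Lambda(1-e^{-t})$ has mean $h(1-e^{-t})$ and variance at most $1+\Lambda$. Chebyshev's inequality and dominated convergence give \eqref{eq:ind}, with $\varepsilon_0\to0$ as $\Lambda\to\infty$.

Assume \eqref{eq:ind} at rank $k$. We have $\E_h\Sigma_k=\E_h\int\nu\lambda\,\d t$. At level $r_k$, the output slots contribute at least $\frac{19}{40}\Lambda P_k$. At level $l_k$, the memory term has mean at most $4\Lambda\|\phi\|_1$, so they contribute at most $(2\Lambda\varepsilon_k+4\Lambda\|\phi\|_1)P_k\le\Lambda P_k/5$. The contribution of the other slots is monotone in $h$. Hence $\E_{r_k}\Sigma_k-\E_{l_k}\Sigma_k\ge\Lambda P_k/4$.

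Divide $J_k$ into $q_k$ equal intervals. One of them, which we take as $J_{k+1}$, satisfies
\[
n_k\E_{r_{k+1}}\Sigma_k-n_k\E_{l_{k+1}}\Sigma_k\ge4g_k .
\]
Let $s_k$ be the midpoint of these two terms. By \eqref{eq:mom}, $\E_h\Sigma_k^2\le(6\Lambda2^kP_k)^2$ for $h\in J_0$, and so $0\le A_ks_k\le U_{k+1}-U_k$.

Put $D=2n_kR_k$, so that $R_{k+1}=3D$. Pattern $k+1$ consists of two groups of $n_k$ copies of pattern $k$. Those of the first group start at the times $2iR_k$, $0\le i<n_k$, and those of the second at the times $2D+2iR_k$. In the second group, the offset is lowered by $A_ks_k$. Outside the copies, $\gamma=\nu=u_{k+1}=0$. The output slots are those of the second group.

Two distinct copies are at distance at least $R_k$, so the terms of $\phi$ with index $j<k$ act only within a copy. The terms with $j>k$ do not act at all. The term with index $k$ vanishes within each group, and equals $A_k$ between the groups. It therefore adds the constant $A_kS$ to the intensity in the second group, where $S$ is the sum of the variables $\Sigma_k$ over the first group.

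The copies also interact through $X$. After a gap of length $r\ge1$ on which $\gamma=0$, the law of $X$ started from $x$ is $\mathcal N(e^{-r}x,1-e^{-2r})$. This is within $Ce^{-r}(1+|x|)$ of $\mathcal N(0,1)$ in total variation. Let $h\in J_{k+1}$. By \eqref{eq:mom}, we may resample $X$ from $\mathcal N(0,1)$ at the start of every copy, at a total variation cost of at most $Cn_k\Lambda e^{-R_k}$. The first group then consists of independent runs of pattern $k$ at level $h$. Given these, the second group consists of runs at level $h+A_k(S-s_k)$. By Chebyshev's inequality,
\[
\PP\big[|S-\E S|>g_k\big]\le n_k(6\Lambda2^kP_k)^2/g_k^2\le2^{-k}/100 .
\]
Outside this event, the level of the second group is at least $r_{k+1}+A_kg_k\ge r_k$ if $h=r_{k+1}$, and at most $l_{k+1}-A_kg_k\le l_k$ if $h=l_{k+1}$. By monotonicity, \eqref{eq:ind} holds at rank $k+1$ with
\[
\varepsilon_{k+1}=\varepsilon_k+2^{-k}/100+Cn_k\Lambda e^{-R_k}.
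\]
Since $R_k\ge6^k\Lambda^{1/4}$, we have $\sum_kn_k\Lambda e^{-R_k}\to0$ as $\Lambda\to\infty$. A single large $\Lambda$ thus keeps every $\varepsilon_k$ below $1/20$.

\medskip
\noindent\textit{Step 3: the model.} Place the patterns $0,1,2,\dots$ in order on $\R_+$, each preceded by a gap on which $\gamma=\nu=0$ and $\lambda_\infty=\Lambda$. On pattern $k$, use the baseline $\Lambda+u_k+h_k$, where $h_k\in\{l_k,r_k\}$ is chosen below.

Suppose that the gap before pattern $k$ is $[t,t+r]$. At its end, $X$ can be replaced by an independent $\mathcal N(0,1)$ variable at a cost of $C\Lambda e^{-r}$. The probability that the memory of earlier patterns creates an extra point during pattern $k$ is at most $4\Lambda t\int_r^\infty\phi$. Choose $r$ so that the sum of these bounds is at most $1/20$. Then, for every choice of the sequence $(h_j)$,
\begin{equation}\label{eq:alt}
\E O_k(X)\le\tfrac1{10}\ \text{ if }h_k=l_k,\qquad\E O_k(X)\ge\tfrac9{10}\ \text{ if }h_k=r_k .
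\end{equation}

Let $(\phi_k)$ be a sequence which visits every element of a countable dense subset of $\mathbb L^1(\R_+)$ infinitely often. Let $\lambda^-_\infty$ be the baseline with $h_j=l_j$ for all $j$, and let $c_k$ be the expectation of $O_k$ under the data $(\phi_k,\lambda_\infty^-)$. We define $\lambda_\infty$ by taking $h_k=r_k$ if $c_k\le1/2$, and $h_k=l_k$ otherwise. By \eqref{eq:alt}, $|\E O_k(X)-c_k|\ge2/5$ for all $k$.

Now let $\tilde\phi$ be as in the statement. It satisfies Assumption \ref{ass:kernel}, so Theorem \ref{thm:cont} applies with $(\tilde\phi,\lambda_\infty)$ as the unperturbed data. Perturb them to $(\phi',\lambda_\infty^-)$, where $\phi'$ belongs to the dense set, and call the solution $X'$. The difference of the baselines tends to zero at infinity, because $r_k-l_k\to0$. If $\phi'$ is close enough to $\tilde\phi$, we obtain $\limsup_t\mathcal W_1(\tilde X_t,X'_t)\le1/10$.

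The functional $O_k$ is a time average of $1$-Lipschitz functions of the state, over times that tend to infinity with $k$. Along the indices with $\phi_k=\phi'$, we therefore have $|\E O_k(\tilde X)-c_k|\le1/10+o(1)$. It follows that $|\E O_k(X)-\E O_k(\tilde X)|\ge3/10-o(1)$, and hence $\limsup_t\mathcal W_1(X_t,\tilde X_t)\ge3/10$. \qed

\appendix
\section{Technical lemmata}\label{sec:lemmata}

We work in the setting of Step 1 of Section \ref{sec:pf-cont}.

\begin{Lemma}\label{lem:env}
There are $a_0,C>0$ such that, for every integrable $g:\R_+\to[0,a_0]$ and every bounded interval $I$,
\[
\E\Big[\Gamma(I)\exp\int g\,\d M\Big]\le C|I|\Big(\delta+\sup_I\zeta\Big)e^{C\|g\|_1}.
\]
\end{Lemma}
\begin{proof}
Fix $a>0$ so small that $c_1=\E[w(Y)e^{aw(Y)}]$ is finite and $c_2=\E[|b(Y)|e^{aw(Y)}]$ satisfies $c_2\|\bar\phi\|_1\le\rho$, for some $\rho<1$ independent of $\tilde\phi$. Write $\mathcal Kv(t)=\int_0^\infty\bar\phi(r)v(t+r)\d r$. The Neumann series gives a solution $v\ge0$ of $v=c_1g+c_2\mathcal Kv$, with $\|v\|_1\le C\|g\|_1$ and $\sup v\le Ca_0$. Put
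\[
G(t,y)=g(t)w(y)+|b(y)|\,\mathcal Kv(t).
\]
For small $a_0$ we have $G\le aw$, and then $\int(e^{G(t,y)}-1)m(\d y)\le\int Ge^{aw}\d m=v(t)$. Hence
\[
S_t=\exp\Big(\sum_{T_i\le t}G(T_i,Y_i)-\int_0^tv(r)\bar\lambda_r\d r\Big)
\]
is a supermartingale. By Fubini's theorem, $\int_0^tv\bar\lambda\,\d r\le\bar\lambda_0\|v\|_1+\sum_{T_i\le t}|b(Y_i)|\mathcal Kv(T_i)$, so that
\begin{equation}\label{eq:S}
\exp\int_{[0,t]}g\,\d M\le e^{C\|g\|_1}S_t .
\end{equation}
We have $S_{T_i-}\le S_{T_i}\le e^{aw(Y_i)}S_{T_i-}$. For a predictable $H\ge0$ and a function $f\ge0$, optional stopping and compensation give
\begin{equation}\label{eq:compens}
\E\Big[S_t\sum_{T_i\le t}H_{T_i}f(Y_i)\Big]\le\E\big[f(Y)e^{aw(Y)}\big]\int_0^t\E[S_rH_r\bar\lambda_r]\d r .
\end{equation}

Let $\ell_n(t)=\E[S_t\bar\lambda_t\1_{t\le T_n}]$. It is integrable, since $\|\ell_n\|_1=\sum_{i\le n}\E S_{T_i-}\le n$. Inequality \eqref{eq:compens} with $H_r=\bar\phi(t-r)\1_{r\le T_n}$ and $f=|b|$ gives $\ell_n\le\bar\lambda_0+c_2\bar\phi*\ell_n$. Iterating, and then letting $n\to\infty$, we obtain $\E[S_t\bar\lambda_t]\le\bar\lambda_0/(1-\rho)$ for almost every $t$.

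Next, \eqref{eq:compens} with $H_r=|\tilde\phi-\phi|(t-r)$ and $f=|b|$ gives $\E[S_te_t]\le\zeta(t)+C\delta$. A last application, with $H=\1_Ie/\bar\lambda$ and $f=1$, gives $\E[S_t\Gamma(I)]\le C|I|(\delta+\sup_I\zeta)$ for $t\ge\sup I$. We conclude by \eqref{eq:S} and monotone convergence.
\end{proof}

In the next two lemmata the environment is fixed. A \emph{rule} is any family of acceptance probabilities $p_i\in[0,1]$, each a Borel function of the trajectory before $T_i$.

\begin{Lemma}\label{lem:diff}
(i) Under any rule, the process started from $x$ at time $s$ satisfies
\begin{align*}
\E^\omega[X_t^2]^{1/2}&\le C+e^{-\kappa(t-s)}|x|+C\int_{(s,t]}e^{-\kappa(t-r)}M(\d r),\\
\E^\omega\Big[\sup_{[s,t]}X^2\Big]^{1/2}&\le C_{t-s}\big(1+|x|+M((s,t])\big).
\end{align*}
(ii) For each $H$ there is $c_H>0$ with the following property. The jump-free diffusions started at any time $s$ from $x,x'\in[-H,H]$ have laws at time $s+1$ within total variation distance $1-c_H$.
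\end{Lemma}
\begin{proof}
(i) Between candidates, It\^o's formula shows that $u=\E^\omega X^2$ satisfies $u'\le2\kappa(c^2-u)$ for a constant $c$. Thus $(\sqrt u-c)_+$ decays at least at rate $\kappa$. At a candidate, $\sqrt u$ increases by at most $|Y_i|\sup|\gamma|$. This proves the first bound. Dissipativity at $x=\pm1$ and the Lipschitz property show that $\mu(\cdot,0)$ is bounded. The second bound then follows from the first, the equation and Doob's inequality.

(ii) Let $x>x'$, and let $Z$ be the difference of two independent diffusions started from these points. Let $C$ be the Lipschitz constant of $\mu$. Until $Z$ vanishes, $e^{-C(t-s)}Z_t\le2H+\mathcal M_t$, where $\mathcal M$ is a continuous martingale with $\mathcal M_s=0$ and $\langle\mathcal M\rangle_{s+1}\ge2K^{-2}e^{-2C}$. By the Dambis--Dubins--Schwarz theorem, $\mathcal M$ reaches $-2H$ before time $s+1$ with probability at least some $c_H>0$. On this event the diffusions meet, and we let them move together afterwards.
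\end{proof}

\begin{Lemma}\label{lem:comp}
Take two histories at time $s$, and let $t>s$. Let $P$ and $P'$ be the laws of their continuations on $[s,t]$ with data $(\phi,\lambda_\infty)$. Let $\tilde P$ be the law of the continuation of the second with data $(\tilde\phi,\tilde\lambda_\infty)$. Let $F\ge0$ be a functional whose $\mathbb L^2$ norm is at most $B$ under every rule, from either terminal state. Then
\[
\int F\,\d|P'-\tilde P|\le2B\,\Gamma((s,t]).
\]
If the two terminal states are equal, then also
\[
\int F\,\d|P-P'|\le CB\,\Delta\,M((s,t])^{1/2},\qquad\Delta:=\sup_{r\in(s,t]}\sum_j|\phi(r-T_j)|w(Y_j),
\]
where the sum runs over the candidates $T_j\le s$ at which the two imprints differ.
\end{Lemma}
\begin{proof}
For a given initial state, the law under a rule has density $\prod_i2p_i^{a_i}(1-p_i)^{1-a_i}$ with respect to the law under fair coins. Here $a_i\in\{0,1\}$ are the decisions.

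The rules of $P'$ and $\tilde P$ differ at $T_i$ by at most $e_{T_i}/\bar\lambda_{T_i}$. We pass from one to the other by changing one candidate at a time. The variation measure of the $i$-th change is at most $(e_{T_i}/\bar\lambda_{T_i})(P^{i,0}+P^{i,1})$, where $P^{i,a}$ is the law under the intermediate rule with the $i$-th decision forced to be $a$. Summing over $i$ gives the first bound.

Along a common continuation, the rules of $P$ and $P'$ satisfy $|p_i-p_i'|\le2L\Delta/\bar\lambda_{T_i}$. By \eqref{eq:p}, the relative entropy of the two Bernoulli laws is at most
\[
\frac{(p_i-p_i')^2}{p_i'(1-p_i')}\le C\Delta^2 .
\]
By the chain rule, the relative entropy of $P$ with respect to $P'$ is at most $C\Delta^2M((s,t])$. It dominates $\int(\sqrt{\d P}-\sqrt{\d P'})^2$. Finally, by the Cauchy--Schwarz inequality,
\[
\int F\,\d|P-P'|\le\Big(\int(\sqrt{\d P}-\sqrt{\d P'})^2\Big)^{1/2}\Big(2\int F^2\,\d(P+P')\Big)^{1/2}.\qedhere
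\]
\end{proof}

\section{Proofs of other results}\label{sec:other}

\subsection{Proof of Proposition \ref{prop:exist}}\label{sec:pf-exist}

As in \cite{BM}, we construct \eqref{eq:lin} by Picard iteration from the zero intensity. The iterates increase, and their means are the partial sums of the Neumann series for
\begin{equation}\label{eq:renewal}
u=\bar\lambda_0+\E|b(Y)|\,\bar\phi*u .
\end{equation}
This series converges uniformly on $[0,T]$, because $\E|b(Y)|\int_0^Te^{-ct}\bar\phi(t)\d t<1/2$ for large $c$. So there is no explosion. The same argument shows that $u$ depends continuously on $\bar\phi\in\mathbb L^1(0,T)$.

The marked point process $(T_i,Y_i,\theta_i/\bar\lambda_{T_i})$ has compensator $\bar\lambda_t\,\d t\,m(\d y)\,\d v$, with $v\in[0,1]$, and $\bar\lambda$ does not involve the last marks. Since the compensator determines the law, these marks are i.i.d., uniform and independent of $(T_i,Y_i)_i$. The Brownian motion is independent of $\Pi$.

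Now take $\bar\lambda_0=1+\sup\lambda_\infty+\psi(0)$ and $\bar\phi=L|\phi|$. Solve the diffusion equation between the times $T_i$, and accept $T_i$ if $\theta_i\le\lambda_{T_i}$. By induction $\lambda\le\bar\lambda$, so this defines a solution of \eqref{eq:SDE}. Two solutions have the same state before the first point of $\Pi$ accepted by only one of them, and hence the same intensity at that point. No such point can exist, which proves uniqueness. \qed

\subsection{Proof of Proposition \ref{prop:finite}}\label{sec:pf-finite}

Let $\tau_n$ be the time of the first point accepted by only one of the two systems. They coincide before $\tau_n$, and for $t\le\tau_n$,
\[
|\lambda^n_t-\lambda_t|\le L\int_0^{t-}\int_\R|\phi^n-\phi|(t-s)\,|b(y)|\,N(\d s,\d y).
\]
By compensation,
\[
\PP[\tau_n\le T]=\E\int_0^{\tau_n\wedge T}|\lambda^n_t-\lambda_t|\d t\le L\,\E|b(Y)|\;\E N([0,T]\times\R)\;\|\phi^n-\phi\|_{\mathbb L^1(0,T)},
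\]
which is the first assertion.

Let $S^n=\sum_{T_i\le T}|Y_i|$ for the process \eqref{eq:lin} with $\bar\lambda_0$ as above and $\bar\phi=L(|\phi|+|\phi^n-\phi|)$. Let $S$ be the same sum for $\bar\phi=L|\phi|$. Then $S\le S^n$, and $\E S^n\to\E S$ by the continuity of the solution of \eqref{eq:renewal}.

Write $X^n-X=Z+J$, where $J$ is the difference of the jump integrals and $Z$ is continuous. We have $\sup_{[0,T]}|J|\le C\1_{\tau_n\le T}S^n$. After localisation, the Lipschitz property and the Burkholder--Davis--Gundy inequality give
\[
\E\sup_{[s,s+r]}|Z|\le\E|Z_s|+C(r+\sqrt r)\Big(\E\sup_{[s,s+r]}|Z|+\E\sup_{[0,T]}|J|\Big).
\]
Choosing $r$ with $C(r+\sqrt r)\le1/2$ and iterating, we obtain
\[
\E\sup_{[0,T]}|X^n-X|\le C_T\,\E[\1_{\tau_n\le T}S^n]\le C_T\big(\E[\1_{\tau_n\le T}S]+\E[S^n-S]\big).
\]
The right-hand side tends to zero, because $S$ is integrable and $\PP[\tau_n\le T]\to0$. \qed

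\end{document}
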